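# Online Model Predictive Control Without a Guess: The Sharp Rate of Stagewise Stationarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The superconvergence theorem of Na and Anitescu for online model predictive control (MPC) needs a guess that is close to a full-horizon solution at every stage, although the data determining that solution arrive as a stream. We ask how accurate an online method can be with no guess. We consider uniformly smooth, equality-constrained dynamic programs with coercive stage costs and uniformly controllable dynamics, and assume neither convexity nor a second-order condition. A deterministic strategy with lookahead $M$, which solves two window problems globally per shift, attains KKT residual $O(1/M)$ at *every* stage, uniformly in the total horizon. This rate is optimal even for scalar problems, on which exact lag-one MPC can have residual at least $1/4$ however large $M$ is. Global search cannot be avoided: in dimension $n$, residual $1/32$ can require $2^{\Omega(n)}$ derivative evaluations for any lookahead shorter than the horizon. Finally, if the Hessians are Lipschitz and the reduced Hessian at our output is uniformly positive definite, a fixed extra lookahead produces an admissible guess, and superconvergence to a local minimizer follows.

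## I. Introduction

Model predictive control steers a system over a long horizon by repeatedly optimizing over a short one. We study it for the nonlinear dynamic program

$$
\min_{z}\ J(z)=\sum_{k=0}^{N-1}g_k(x_k,u_k)+g_N(x_N)\quad\text{s.t.}\quad x_{k+1}=f_k(x_k,u_k),\quad x_0=\bar x_0, \tag{1}
$$

with states $x_k\in\mathbb R^{n_x}$ and controls $u_k\in\mathbb R^{n_u}$. Reference data are absorbed into $f_k$ and $g_k$. The horizon $N$ is large, and at time $k$ only the stages up to $k+M$ are known.

Na and Anitescu [1] proved that one Newton step per receding horizon tracks a local solution of (1), in the middle stages, with an error exponentially small in $M$. They call this *superconvergence*. Besides controllability and a uniform second-order sufficient condition (SOSC), their theorem needs a primal-dual *guess* within a small fixed distance of the solution at every stage. The guess initializes each new stage and defines each terminal cost. It is therefore a continuing supply of information about a solution that depends on unseen data.

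The authors of [1] leave multiplier estimation and global convergence to future work. We ask a question that lies behind both: *can such a guess be produced online at all, and at what price in lookahead and computation?* A guess has to be good at every stage, so we measure accuracy by the largest stagewise residual in the KKT conditions of (1). Under the smoothness, coercivity and controllability assumptions of Section II, we prove four results.

1. **An upper bound (Theorem 1).** For large $M$, a strategy that solves window problems globally produces a feasible $\hat z$ with
$$J(\hat z)\le J(z)+\frac CM\sum_{k<N}\min\{1,\|z_k-\hat z_k\|\}\quad\text{for every feasible }z.$$
This is an online form of Ekeland's variational principle [2]. It implies residual at most $C/M$ at every stage.
2. **Superconvergence (Theorem 2).** Suppose also that the Hessians are Lipschitz and the reduced Hessian at $\hat z$ is uniformly positive definite. Then a fixed lookahead supplies the whole guess of [1], including its dual part.
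3. **Sharpness (Theorem 3).** No online method, even a randomized one, improves on the order $1/M$. For exact lag-one MPC the worst-case residual does not tend to zero.
4. **The computational price (Theorem 4).** A small constant residual can require exponentially many derivative evaluations in the dimension. This holds for a problem that is easy offline and has a unique KKT point, at which the uniform SOSC holds. Hence no line search or trust region gives online Newton methods a global stagewise guarantee with polynomial work.

**Relationship to earlier work.**

(a) Real-time iterations [1], [3] are local methods. Exponential bounds for exact MPC [4] rest on decay of sensitivity, which is established near solutions satisfying a uniform SOSC [5], [6]. The decomposition method of [7] converges globally, but it is offline and revisits every stage.

(b) Known nonconvex guarantees concern total or average cost [8], [9]. The closest is due to Lin, Goel and Wierman [9], who pin the ends of windows at minimizers of the hitting costs and obtain a randomized competitive ratio $1+O(1/M)$. A cost bound of this kind permits a residual of order one at each pinned stage. We also pin the ends of windows, and our task is to remove these defects. We know of no earlier bound on the largest residual that tends to zero with $M$ for the class considered here.

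(c) Balliu et al. [10] compute locally optimal labelings, with finitely many labels, in polylogarithmically many distributed rounds. They protect earlier decisions by optimizing aggressively at first and demanding a larger gain per change later. Our two-level strategy uses the same principle. The treatment of continuous variables under nonlinear dynamics, and the sharp rate, are the contributions here.

(d) Several tools are borrowed. Exchanging pieces of two trajectories at second-order cost comes from Aubry–Mather theory [11]. The growth estimate in Lemma 4 resembles nondegeneracy estimates for obstacle problems [12]. Theorem 3 uses McMillan's integrable map [13] and the sliding method [14]. Theorem 4 adapts the chain of Carmon et al. [15], run backward in time.

**Structure of the paper.** Section II gives the assumptions and Section III the strategy. Section IV analyzes it, Section V presents the lower bounds, and Section VI concludes. Proofs are in the appendices.

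**Notations.** We write $z_k=(x_k,u_k)$ and $z_N=x_N$. The states of a trajectory $w$ are $x^w_k$. Norms are Euclidean or operator norms, and intervals of stages are sets of integers. We set $\psi(v)=\min\{1,\|v\|\}$, which is subadditive and $1$-Lipschitz.

## II. Preliminaries

A *trajectory* is a sequence obeying the dynamics on an interval of stages. It is *feasible* if the interval is $[0,N]$ and $x_0=\bar x_0$. The Lagrangian of (1) is

$$\mathcal L(z,\lambda)=J(z)+\lambda_{-1}^\top(x_0-\bar x_0)+\sum_{k<N}\lambda_k^\top\big(x_{k+1}-f_k(z_k)\big).$$

Let $G$ be the constraint Jacobian, which always has full row rank, and let $H=\nabla_z^2\mathcal L$. The *reduced Hessian* is the restriction of $H$ to $\ker G$. We write $A_k=D_xf_k$ and $B_k=D_uf_k$.

**Definition 1 (Stagewise residual).** For feasible $z$,
$$\operatorname{Res}(z)=\min_\lambda\ \max_{0\le k\le N}\|\nabla_{z_k}\mathcal L(z,\lambda)\|.$$

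**Definition 2 (Lookahead).** A method has *lookahead* $M$ if it chooses $u_k$ from $\bar x_0$, the functions $(f_j,g_j)$ with $j\le k+M$, and possibly a private random seed. It learns $N$ and $g_N$ once $k+M\ge N$.

**Assumption 1 (Uniform smoothness).** All $f_k$ and $g_k$, including $g_N$, are $C^2$. On the ball of radius $r$ about the origin, their values and first two derivatives are bounded by $\Upsilon(r)$, for a nondecreasing function $\Upsilon$.

**Assumption 2 (Coercivity).** We have $g_N\ge0$ and $g_k(z_k)\ge\alpha(\|z_k\|)$ for $k<N$, where $\alpha\ge0$ is nondecreasing and unbounded.

Fix an integer $t\ge1$. A *segment* is a trajectory of $t$ steps. We identify a segment starting at stage $p$ with the vector $(x_p,\mathbf u)$, where $\mathbf u=(u_p,\dots,u_{p+t-1})$. Let $F(x_p,\mathbf u)=x_{p+t}$ be its final state and $\Gamma(x_p,\mathbf u)=\sum_{k=p}^{p+t-1}g_k(z_k)$ its cost. Up to the order of its columns, $\Xi=D_{\mathbf u}F$ is the controllability matrix of [1].

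**Assumption 3 (Controllability).** There is $\gamma_C>0$ with $\Xi\,\Xi^\top\succeq\gamma_CI$ for every segment.

We write $\Xi^\dagger=\Xi^\top(\Xi\Xi^\top)^{-1}$. Assumption 3 is the global version of the condition in [1], since we have no solution around which to localize.

The *problem constants* are $(\Upsilon,\alpha,t,\gamma_C,\|\bar x_0\|)$. Unless stated otherwise, $C$, $O(\cdot)$ and all named constants depend only on them. They do not otherwise depend on $N$, $M$, $n_x$ or $n_u$.

**Remark 1.** Replacing $g_k$ by $g_k+W(x_k)-W(f_k(z_k))$ and $g_N$ by $g_N+W$ changes $J$ by a constant on feasible trajectories. It therefore suffices that Assumption 2 hold after such a change with smooth $W$, and after adding constants. A negative quadratic $W$ covers the indefinite test problem in [1, Section V].

## III. Anchored Online MPC Strategy

Fix an integer $\ell\ge t$ and a weight $\delta>0$. Block $i\ge0$ consists of the stages $[2i\ell,2(i+1)\ell)$ and has center $c_i=(2i+1)\ell$. It is *complete* if $2(i+1)\ell\le N$.

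On a complete block, the *anchor* $y$ is any global solution of

$$
\min\sum_{k=2i\ell}^{2(i+1)\ell-1}g_k(z_k)\quad\text{over trajectories with }x_{2i\ell}=x_{2(i+1)\ell}=0. \tag{2}
$$

The anchor is stationary inside each block, but may be far from stationary where two blocks meet. We repair each junction by reoptimizing from one center to the next, with a small charge for leaving the anchor. Set

$$g_k^\delta(z_k)=g_k(z_k)+\delta\,\psi(z_k-y_k)$$

on complete blocks, and $g_k^\delta=g_k$ on the remaining stages.

**Algorithm 1 (Anchored online MPC).**

1. Set $a=0$ and $\hat x_0=\bar x_0$.
2. For $i=0,1,\dots$, while block $i$ is complete:
   - *Anchor.* Solve (2) on block $i$.
   - *Repair.* Globally minimize $\sum_{k=a}^{c_i-1}g_k^\delta(z_k)$ over trajectories from $\hat x_a$ to $x^y_{c_i}$.
   - Apply the resulting controls and set $a=c_i$.
3. Globally minimize $\sum_{k=a}^{N-1}g_k^\delta(z_k)+g_N(x_N)$ over trajectories from $\hat x_a$, and apply the controls.

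The output is the applied trajectory $\hat z$. All subproblems are feasible by Lemma 1 below, and their minima are attained by coercivity. Ties may be broken arbitrarily.

**Remark 2.** At time $a$, the next block ends no later than $a+3\ell$. The algorithm thus has lookahead $3\ell$ and, after its first shift, lag $2\ell$.

**Remark 3.** The charge has slope at most $\delta$, so it perturbs stationarity by at most $\delta$ inside a repair window. The difficulty is at the centers, where separately computed pieces meet. The corner of $\psi$ at the origin is what makes these pieces fit.

## IV. Global Convergence Analysis

The analysis has three steps.

(a) We bound all minimizers and show that two nearby trajectories can exchange endpoints at second-order cost.

(b) We show that $\hat z$ is an exact global minimizer of a slightly perturbed *full-horizon* problem.

(c) We recover multipliers online and pass the result to the Newton scheme of [1].

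### A. Steering, boundedness and exchange

**Lemma 1 (Steering).** For every segment $(x,\mathbf u)$ and state $x'$, there is $\mathbf u'$ with $F(x,\mathbf u')=x'$ and $\|\mathbf u'-\mathbf u\|\le\gamma_C^{-1/2}\|x'-F(x,\mathbf u)\|$.

**Lemma 2 (Boundedness).** There is $R\ge1$ with the following property. Let $N\ge t$, and let $\pi_k$ be continuous functions with values in $[0,1]$. Every anchor, and every global minimizer of $J(z)+\sum_{k<N}\pi_k(z_k)$ over feasible trajectories, has all its stages bounded in norm by $R$.

**Lemma 3 (Exchange).** Let $w,y$ be segments on the same $t$ stages, with stages bounded by $R$, and let $\eta=\sum_k\|w_k-y_k\|$ over these stages. Let $s=\|\beta_0\|+\|\beta_1\|\le2R$. There are segments $w^+,y^-$ such that:

1. the initial and final states of $w^+$ are those of $w$ plus $\beta_0$ and $\beta_1$, respectively;
2. those of $y^-$ are those of $y$ minus $\beta_0$ and $\beta_1$;
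3. $\sum_k\|w_k^+-w_k\|\le Cs$, and
$$\Gamma(w^+)+\Gamma(y^-)\le\Gamma(w)+\Gamma(y)+Cs(s+\eta).$$

*Proofs.* See Appendix A.

### B. Stationarity at every stage

For a constant $\Lambda$, used only in the analysis, define on feasible trajectories

$$
\Phi(z)=\sum_{k<N}g_k^\delta(z_k)+g_N(x_N)+\Lambda\delta\sum_i\psi(x_{c_i}-x^y_{c_i}), \tag{3}
$$

where $i$ runs over complete blocks. The centers are now free to move, at a price of order $\delta$. The next lemma shows that no later data can make them move.

**Lemma 4 (Exact pinning).** There are $\Lambda$ and $C_0$ such that, if $\ell\ge4t$ and $C_0/\ell\le\delta\le1/(\Lambda+1)$, every global minimizer $w$ of $\Phi$ satisfies $x^w_{c_i}=x^y_{c_i}$ for every complete block $i$.

*Proof idea.* We exchange the parts of $w$ and $y$ around a center. Optimality of the anchor bounds the charge accumulated inside the exchanged part in terms of the discrepancy at its two ends, and by Lemma 3 this bound is quadratic. A discrepancy above a fixed multiple of $\delta$ near the center must then grow outward with slope of order $\delta$. This contradicts boundedness when $\delta\ell$ is large. The last term of (3) removes any smaller discrepancy at the center.

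**Theorem 1 (Online Ekeland principle).** Under Assumptions 1–3 there are $M_*$ and $C$ such that, for $N>M\ge M_*$, Algorithm 1 with $\ell=\lfloor M/3\rfloor$ and $\delta=C_0/\ell$ has lookahead $M$. Its output is feasible, has stages bounded by $R$, and satisfies

$$
J(\hat z)\le J(z)+\frac CM\sum_{k<N}\psi(z_k-\hat z_k)\qquad\text{for all feasible }z. \tag{4}
$$

In particular, $\operatorname{Res}(\hat z)\le C/M$ and $J(\hat z)-\min J\le CN/M$.

*Proofs.* See Appendix B.

Inequality (4) is a regret bound on every set of stages at once. A competitor who knows all the data and departs from $\hat z$ on $b$ stages saves at most $Cb/M$.

### C. From stationarity to superconvergence

For $0\le p\le N-t$, evaluate $\Xi$ and $\Gamma$ on the segment of $\hat z$ starting at $p$, and set

$$
\hat\lambda_{p+t-1}=(\Xi\Xi^\top)^{-1}\Xi\,\nabla_{\mathbf u}\Gamma. \tag{5}
$$

Define the first multipliers by $\hat\lambda_{k-1}=A_k^\top\hat\lambda_k-\nabla_xg_k$ for $k=t-1,\dots,0$. Apart from these, $\hat\lambda_k$ uses no stage after $k$.

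**Lemma 5 (Dual guess).** In the setting of Theorem 1, $\|\hat\lambda_k\|\le C$ and $\|\nabla_{z_k}\mathcal L(\hat z,\hat\lambda)\|\le C/M$ for all $k$.

We use two results of [1]. Let $\|(z,\lambda)\|_\infty$ be the largest of the norms $\|x_k\|,\|u_k\|,\|\lambda_k\|$. Call an evaluation point *regular* if, with given constants, the reduced Hessian is uniformly positive definite, the controllability bound holds, and $A_k$, $B_k$ and the blocks of $H$ are bounded.

- **(F1)** [1, Lemma 2]. At a regular point, the $(i,j)$ stage block of $(\nabla^2\mathcal L)^{-1}$ has norm at most $\Upsilon_K\rho^{|i-j|}$. Here $\Upsilon_K$ and $\rho<1$ depend only on the regularity constants.
- **(F2)** [1, Theorems 4 and 5]. Suppose all points within $\|\cdot\|_\infty$-distance $\epsilon$ of a primal-dual solution are regular, and that $\nabla f_k$ and the blocks of $H$ are uniformly Lipschitz there. There are $\kappa$, $\rho<1$ and a terminal weight $\mu$, depending only on these constants, with the following property. If the guess lies in this neighborhood and $\rho^L\le\epsilon\le1/\kappa$, the lag-$L$ one-Newton-step scheme with horizon $SL$, $S\ge4$, has primal-dual error at most $3\kappa^{S-3}\epsilon^{S-2}$ at all stages in $[SL,N-SL]$.

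**Theorem 2 (Superconvergence with a computed guess).** Let Assumptions 1–3 hold, and let all second derivatives be $\Upsilon(r)$-Lipschitz on the ball of radius $r$. For each $\gamma>0$ there are $M_\gamma$, $C_\gamma$ and $L$, depending only on $\gamma$ and the problem constants, with the following property.

Compute $(\hat z,\hat\lambda)$ with lookahead $M_0$, where $N>M_0\ge M_\gamma$. Suppose the reduced Hessian at this point is $\succeq\gamma I$. Then (1) has a strict local minimizer $z^\star$ with multipliers $\lambda^\star$ such that
$$\|(\hat z,\hat\lambda)-(z^\star,\lambda^\star)\|_\infty\le C_\gamma/M_0.$$
For every $M\ge M_0+4L$, the scheme of [1] can be run from this guess with total lookahead $M$. Its primal-dual error is at most $48\cdot2^{-(M-M_0)/L}$ at every stage in $[M,N-M]$.

*Proofs.* See Appendix C.

**Remark 4.** The second-order hypothesis concerns a computed point and involves no unknown solution. The global solves are confined to windows of the fixed length $M_0$, and all further accuracy comes from Newton steps. As in [1], the Newton outputs are estimates of $(z^\star,\lambda^\star)$ and need not be exactly feasible.

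## V. Hard Instances

Both families in this section have $x_{k+1}=u_k$ and $\bar x_0=0$, so $t=\gamma_C=1$. Additive constants in the costs are omitted. Regard $J$ as a function of $x_1,\dots,x_N$, and let $r_k$ be its gradient in $x_k$. For any multipliers, $r_k=\nabla_{u_{k-1}}\mathcal L+\nabla_{x_k}\mathcal L$. Hence

$$
\|r_k\|\le2\operatorname{Res}(z). \tag{6}
$$

The lower bounds hold even if $N$ is announced in advance.

### A. The rate is optimal

Fix a smooth odd function $h$ with $h(x)=3x/(4-x^2)$ for $|x|\le3/2$ and $h'\ge5/3$ on $[1,\infty)$. Let $P'=h$ and $m=M+1$, and define the scalar costs

$$
g_k(x,u)=a_k\big(P(x)+P(u)-xu\big),\qquad a_k=1+k/m,\qquad 0\le k<m. \tag{7}
$$

This is a chain with wells at $\pm1$. The increasing weights push any transition between the wells toward the past.

Two problems $\mathcal P^\pm$ differ only at stage $m$. If $N=m$, their terminal costs are $\frac12(x\mp6)^2$. If $N>m$, we take $g_m=\frac12(x\mp6)^2+u^2$, then $g_k=x^2+u^2$ for $m<k<N$, and $g_N=x^2$. Since $P(x)-x^2/2$ is coercive and $1\le a_k\le2$, Assumptions 1–3 hold with constants independent of $M$ and $N$.

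**Theorem 3 (Sharpness).** Let $N>M\ge2$, and consider any randomized method with lookahead $M$.

(a) On one of $\mathcal P^\pm$, its output has $\operatorname{Res}\ge\dfrac1{64(M+1)}$ with probability at least $1/2$.

(b) Suppose $N=M+1$ and that from time $1$, when all data are visible, the method follows a KKT point of the remaining problem. Then (a) holds with $\operatorname{Res}\ge1/4$.

*Proof.* See Appendix D.

Part (b) covers exact lag-one MPC with global solves, whatever terminal cost it uses at time $0$.

**Remark 5.** The proof also shows that every KKT point of $\mathcal P^\pm$ has $\pm u_0\ge11/24$. Under Assumptions 1–3 alone, an online method therefore cannot stay close to an exact KKT point at all stages, although by Theorem 1 it can make the residual small.

### B. Global search is unavoidable

Let $n_x=n_u=n$. Let $\mathcal V$ be a maximal subset of the unit ball whose pairwise distances exceed $1/2$. The balls of radius $1/2$ about its points cover the unit ball, so $|\mathcal V|\ge2^n$.

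Let $\chi$ be smooth and radially nonincreasing, equal to $1$ for $\|x\|\le1/8$ and to $0$ for $\|x\|\ge1/4$, with a radial profile independent of $n$. For $v\in\mathcal V$, set $\vartheta_v(x)=2\log\big(1+e^{\langle v,x-v\rangle}\big)$ and

$$
g_k(x,u)=\tfrac14(\|x\|^2+\|u\|^2)-\chi(u-v)\,\vartheta_v(x),\qquad g_N(x)=\tfrac14\|x\|^2-\vartheta_v(x). \tag{8}
$$

Assumptions 1–3 and the Lipschitz condition of Theorem 2 hold with constants independent of $n$, $v$ and $N$.

We now let methods access the costs only through *queries*. A query returns the value and all derivatives of one visible cost at one point. Other computation is free.

**Theorem 4 (Query complexity).** Let $N>M$.

(a) Problem (8) has the unique KKT trajectory $u_k\equiv v$. Every feasible trajectory with $\operatorname{Res}\le1/32$ has $\|u_k-v\|\le1/8$ for all $k$, and its reduced Hessian is $\succeq\frac14I$.

(b) Let $k<N-M$. Suppose a randomized method with lookahead $M$ makes fewer than $2^{n-1}$ queries before choosing $u_k$. Then for some $v\in\mathcal V$, with probability at least $1/2$, we have $\|u_k-v\|>1/4$ and hence $\operatorname{Res}>1/32$.

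(c) Conversely, under Assumptions 1–3 with known dynamics and problem constants, and for $M\ge M_*$, residual $C/M$ is attainable with $(CM)^{n_x+n_u}$ queries per stage.

*Proof.* See Appendix D.

Offline, problem (8) is easy. The point $v$ minimizes $g_N(x)+\|x\|^2/4$, whose Hessian lies between $\frac12I$ and $I$, so gradient descent finds it at a dimension-free linear rate. Part (a) shows that Theorem 2 applies with $\gamma=1/4$. In this family, the guess assumed in [1] replaces an exponential search.

## VI. Conclusion

For smooth, coercive and uniformly controllable dynamic programs, the best worst-case stagewise KKT residual with lookahead $M$ has order $1/M$. Anchoring attains this order and exact lag-one MPC does not. With Lipschitz Hessians and a uniformly positive reduced Hessian at the anchored output, that output is a valid guess for superconvergent Newton iterations. Producing such a guess can require exponentially many queries in the dimension.

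The results assume an exact model and exclude inequality constraints. Choosing $\delta$ requires bounds on the problem constants, as choosing the terminal weight does in [1]. It would be useful to select $\delta$ adaptively, and to identify nonconvex classes for which both window problems can be solved efficiently.

## Appendix A. Proofs of Results in Section IV-A

### Proof of Lemma 1

Let $d=x'-F(x,\mathbf u)$, and solve $\dot{\mathbf u}(\tau)=\Xi^\dagger(x,\mathbf u(\tau))\,d$ with $\mathbf u(0)=\mathbf u$. The vector field is $C^1$ and bounded by $\gamma_C^{-1/2}\|d\|$, so the solution exists on $[0,1]$. Along it, $\frac{d}{d\tau}F=d$. Take $\mathbf u'=\mathbf u(1)$. ∎

### Proof of Lemma 2

For anchors, take $\pi_k=0$.

Any two states of norm at most $r$ can be joined, in any number of steps between $t$ and $3t$, by a trajectory with stages bounded by some $\varrho(r)$. To do so, apply zero controls and correct the last $t$ of them by Lemma 1. For more than $3t$ steps, go to $0$ in $t$ steps, run loops from $0$ to $0$ of lengths in $[t,2t)$, and leave in the last $t$ steps. The two states can thus be joined in any $b\ge t$ steps at a cost, including the $\pi_k$, of at most

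$$
E_0b+E_1(r),\qquad E_0=1+\Upsilon(\varrho(0)),\quad E_1(r)=3t\big(1+\Upsilon(\varrho(r))\big). \tag{9}
$$

Fix $r\ge\|\bar x_0\|$ with $\alpha(r)\ge E_0$. Let $z$ be a minimizer as in the lemma, and call $j$ *good* if $\|x_j\|\le r$. The initial index is good, and so is the final index of an anchor. Every nonterminal index that is not good has $g_j(z_j)\ge E_0$.

Given a nonterminal stage $k$, choose $t$ consecutive nonterminal stages $[k',k'+t)$ of the problem that contain $k$. Let $p$ be the last good index $\le k'$. Let $q$ be the first good index $\ge k'+t$, or $q=N$ if there is none. At most $t$ indices in $[p,q)$ are good, so

$$\sum_{j=p}^{q-1}g_j(z_j)\ge g_k(z_k)+E_0(q-p-t-1).$$

Replace this part of $z$ by the trajectory in (9), ending at $x_q$ if $q$ is good and at $0$ otherwise. Optimality, $g_N\ge0$ and $g_N(0)\le\Upsilon(0)$ give

$$g_k(z_k)\le E_0(t+1)+E_1(r)+\Upsilon(0).$$

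Assumption 2 now bounds $z_k$, and Assumption 1 bounds the final state. ∎

### Proof of Lemma 3

All points below lie in a ball determined by the problem constants. On that ball, $F$, $\Gamma$ and the map from a segment to its stages have bounded first and second derivatives.

With derivatives evaluated at $y$, put
$$\sigma=\big(\beta_0,\ \Xi^\dagger(\beta_1-D_xF\,\beta_0)\big).$$
Then $\|\sigma\|\le Cs$ and $DF(y)\sigma=\beta_1$. Since $\|w-y\|\le\eta$, Taylor's theorem gives

$$F(w+\sigma)=F(w)+\beta_1+O(s(s+\eta)),\qquad F(y-\sigma)=F(y)-\beta_1+O(s^2),$$

$$\Gamma(w+\sigma)=\Gamma(w)+D\Gamma(y)\sigma+O(s(s+\eta)),\qquad \Gamma(y-\sigma)=\Gamma(y)-D\Gamma(y)\sigma+O(s^2).$$

By Lemma 1, changing the controls of $w+\sigma$ and $y-\sigma$ by $O(s(s+\eta))$ makes their final states exact. Call the results $w^+$ and $y^-$. These corrections change the costs by $O(s(s+\eta))$, and the terms $\pm D\Gamma(y)\sigma$ cancel in the sum. Finally, $s+\eta\le C$ implies $\|w^+-w\|\le Cs$, which gives the bound on the stages. ∎

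## Appendix B. Proofs of Results in Section IV-B

### Proof of Lemma 4

Since $(\Lambda+1)\delta\le1$, Lemma 2 bounds $w$ and $y$ by $R$, which does not depend on $\Lambda$ or $\delta$.

Fix a complete block with center $c$. Put $e=\|x^w_c-x^y_c\|$ and $\nu=\lfloor\ell/t\rfloor$. For $0\le j<\nu$, let $p=c-jt$ and $q=c+jt$. The two windows $[p-t,p)$ and $[q,q+t)$ lie in the block. Define

$$\eta_j=\sum_{k\in[p-t,p)\cup[q,q+t)}\|w_k-y_k\|,\qquad T_j=\sum_{k\in[p,q)}\|w_k-y_k\|=\eta_0+\dots+\eta_{j-1},$$

$$s_j=\|x_p^w-x_p^y\|+\|x_q^w-x_q^y\|.$$

Then $\eta_j\le4tR$ and $s_0=2e$. Also $s_j\le C\eta_j$, because $x_q$ is part of stage $q$ and $x_p$ is a Lipschitz function of stage $p-1$.

**Step 1: the exchange inequality.** Apply Lemma 3 on the left window with $(\beta_0,\beta_1)=(0,x_p^y-x_p^w)$, and on the right window with $(\beta_0,\beta_1)=(x_q^y-x_q^w,0)$. Form two trajectories:

- $\tilde w$ equals $y$ on $[p,q)$, equals $w^+$ on the windows, and equals $w$ elsewhere.
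- $\tilde y$ equals $w$ on $[p,q)$, equals $y^-$ on the windows, and equals $y$ on the rest of the block.

The states match at all junctions. So $\tilde w$ is feasible and has state $x^y_c$ at $c$, while $\tilde y$ is admissible in (2).

Both $\Phi(\tilde w)-\Phi(w)$ and the change in block cost from $y$ to $\tilde y$ are therefore nonnegative. In their sum, the costs $g_k$ on $[p,q)$ cancel. By Lemma 3, the costs $g_k$ on the windows contribute at most $Cs_j\eta_j$, and the charges of weight $\delta$ on the windows increase by at most $C\delta s_j$. The charges on $[p,q)$ and the center term at $c$ disappear, and the other center terms are unchanged.

Since $\psi(v)\ge\|v\|/(2R)$ for $\|v\|\le2R$, we obtain
$$\delta T_j+\Lambda\delta e\le Cs_j(\eta_j+\delta).$$
Hence there is $C_1\ge1$, independent of $\Lambda$ and $\delta$, such that

$$
\delta T_j\le C_1\eta_j(\eta_j+\delta)\qquad(0\le j<\nu), \tag{10}
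$$

$$
\Lambda\delta e\le C_1e(\eta_0+\delta). \tag{11}
$$

Set $\Lambda=4C_1^2$ and $C_0=49C_1t^2R$.

**Step 2: $\eta_0<2C_1\delta$.** Suppose not. For $1\le j<\nu$ we then have $T_j\ge2C_1\delta$. By (10), $\eta_j(\eta_j+\delta)\ge2\delta^2$, so $\eta_j\ge\delta$. Using (10) again,

$$
\eta_j\ge\sqrt{\delta T_j/(2C_1)}. \tag{12}
$$

We claim that $T_j\ge\delta j^2/(18C_1)$. This holds for $j=1$. If it holds for $j$, then (12) gives $\eta_j\ge\delta j/(6C_1)$, and so

$$T_{j+1}=T_j+\eta_j\ge\frac{\delta(j^2+3j)}{18C_1}\ge\frac{\delta(j+1)^2}{18C_1}.$$

Since $\ell\ge4t$, we have $\nu-1\ge\ell/(2t)$. Therefore

$$\eta_{\nu-1}\ge\frac{\delta(\nu-1)}{6C_1}\ge\frac{C_0}{12C_1t}>4tR,$$

which is a contradiction.

**Step 3: $e=0$.** By (11) and Step 2, $4C_1^2\delta e\le C_1(2C_1+1)\delta e\le3C_1^2\delta e$. Hence $e=0$. ∎

### Proof of Theorem 1

Choose $M_*$ so that $\ell\ge\max\{4t,C_0(\Lambda+1)\}$. Remark 2 gives the lookahead.

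By coercivity, $\Phi$ has a global minimizer. By Lemma 4, it passes through every $x^y_{c_i}$. On trajectories through these states, the last term of (3) vanishes and $\Phi$ separates into the objectives of the repair steps and the final step of Algorithm 1. Thus $\hat z$ is itself a global minimizer of $\Phi$, and Lemma 2 bounds it by $R$.

For feasible $z$, the inequality $\Phi(\hat z)\le\Phi(z)$ and subadditivity of $\psi$ give

$$J(\hat z)\le J(z)+\varepsilon\sum_{k<N}\psi(z_k-\hat z_k),\qquad\varepsilon=(\Lambda+1)\delta\le C/M.$$

This is (4). The bound on total cost follows from $\psi\le1$.

Every $d\in\ker G$ is the velocity of a feasible curve through $\hat z$, obtained by varying the controls linearly. Differentiating the last inequality along the curves for $\pm d$ gives

$$|\nabla J(\hat z)^\top d|\le\varepsilon\sum_{k\le N}\|d_k\|\qquad(d\in\ker G).$$

By the Hahn–Banach theorem, there is a vector $b$ with $\max_k\|b_k\|\le\varepsilon$ and $b^\top d=\nabla J(\hat z)^\top d$ on $\ker G$. Then $b=\nabla J(\hat z)+G^\top\lambda$ for some $\lambda$, so $\operatorname{Res}(\hat z)\le\varepsilon$. ∎

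## Appendix C. Proofs of Results in Section IV-C

### Proof of Lemma 5

Let $\lambda$ attain $\operatorname{Res}(\hat z)\le C/M$. Vary the controls of the segment starting at $p$ in a unit direction $\mathbf q$, with $x_p$ fixed. Let $d_k$ be the resulting first-order variations of its stages. The multiplier terms telescope, giving

$$\sum_{k=p}^{p+t-1}\nabla_{z_k}\mathcal L(\hat z,\lambda)^\top d_k=\big(\nabla_{\mathbf u}\Gamma-\Xi^\top\lambda_{p+t-1}\big)^\top\mathbf q.$$

The left side is $O(1/M)$. By (5) and Assumption 3, $\hat\lambda_{p+t-1}$ is bounded and lies within $O(1/M)$ of $\lambda_{p+t-1}$.

The first $t$ multipliers come from a recursion that $\lambda$ satisfies up to $O(1/M)$, so the same holds for them. The residual bound follows because each $\nabla_{z_k}\mathcal L$ is affine in at most two multipliers, with bounded coefficients. ∎

### Proof of Theorem 2

Constants in this proof may also depend on $\gamma$. Write $\hat\xi=(\hat z,\hat\lambda)$ and $\mathcal K=\nabla^2\mathcal L(\hat\xi)$.

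The point $\hat\xi$ is regular by Theorem 1, Lemma 5 and the hypothesis. By (F1), the block row and column sums of $\mathcal K^{-1}$ are bounded. So $\mathcal K^{-1}$ is bounded by a constant both in the norm induced by $\|\cdot\|_\infty$ and in the Euclidean operator norm. Since $\nabla^2\mathcal L$ is block banded, in both norms

$$
\|\nabla^2\mathcal L(\xi)-\mathcal K\|\le C\|\xi-\hat\xi\|_\infty\qquad\text{if }\|\xi-\hat\xi\|_\infty\le1. \tag{13}
$$

**Step 1: an exact KKT point.** Feasibility and Lemma 5 give $\|\nabla\mathcal L(\hat\xi)\|_\infty\le C/M_0$. Choose $C_\gamma$ so that $\|\mathcal K^{-1}\nabla\mathcal L(\hat\xi)\|_\infty\le C_\gamma/(2M_0)$.

For large $M_0$, (13) shows that $\xi\mapsto\xi-\mathcal K^{-1}\nabla\mathcal L(\xi)$ is a $\frac12$-contraction of the $\|\cdot\|_\infty$-ball of radius $C_\gamma/M_0$ about $\hat\xi$ into itself. Its fixed point $\xi^\star=(z^\star,\lambda^\star)$ is a KKT point.

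**Step 2: regularity nearby.** At $\hat\xi$ we have $\|G^\top\lambda\|=\|\mathcal K(0,\lambda)\|\ge\|\lambda\|/C$ for all $\lambda$. Let $G',H'$ be evaluated within distance $\epsilon_1$ of $\hat\xi$.

By (13), a unit vector $d\in\ker G'$ has $\|Gd\|\le C\epsilon_1$, so it lies within $C\epsilon_1$ of $\ker G$. Hence $d^\top H'd\ge\gamma-C\epsilon_1$. The controllability matrices also change by $O(\epsilon_1)$.

Fix $\epsilon_1\le1$ so that all these points are regular with constants $\gamma/2$ and $\gamma_C/2$. Once $C_\gamma/M_0\le\epsilon_1$, the SOSC holds at $\xi^\star$, so $z^\star$ is a strict local minimizer.

**Step 3: the Newton scheme.** Take $\kappa$, $\rho$ and $\mu$ from (F2) for these constants. Set $\epsilon=\min\{\epsilon_1/2,1/(2\kappa)\}$, and choose $L\ge t$ with $\rho^L\le\epsilon$. Enlarge $M_\gamma$ so that $C_\gamma/M_\gamma\le\epsilon$. Then (F2) applies at $\xi^\star$ with guess $\hat\xi$.

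Let $S=\lfloor(M-M_0)/L\rfloor\ge4$. The window starting at time $k$ needs the guess up to stage $k+SL$. Algorithm 1, run ahead on the model, supplies it from data up to $k+SL+M_0\le k+M$. The error is at most

$$3\epsilon(\kappa\epsilon)^{S-3}\le24\cdot2^{-S}\le48\cdot2^{-(M-M_0)/L}.\qquad∎$$

## Appendix D. Proofs of Results in Section V

### Proof of Theorem 3

At time $0$, the problems $\mathcal P^\pm$ are indistinguishable. One of the events $u_0\ge0$ and $u_0\le0$ has probability at least $1/2$, and the map $z\mapsto-z$ exchanges the two problems. It therefore suffices to treat trajectories of $\mathcal P^-$ with $x_1=u_0\ge0$. For this problem,

$$r_k(x)=a_{k-1}\big(h(x_k)-x_{k-1}\big)+a_k\big(h(x_k)-x_{k+1}\big)\qquad(1\le k<m),$$

$$r_m(x)=a_{m-1}\big(h(x_m)-x_{m-1}\big)+x_m+6.$$

Each $r_k$ is nonincreasing in the neighbors of $x_k$.

**Step 1: a family of barriers.** Let $\zeta=1/(8m)\le1/24$, and define $b$ by $\tanh b=1/2$. For $s\in\mathbb R$, put

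$$\varphi_k=\tanh\big(b(s-k)\big),\qquad\omega_k(s)=\varphi_k+\zeta.$$

The addition formula gives $\varphi_{k\mp1}=(2\varphi_k\pm1)/(2\pm\varphi_k)$. Hence

$$\varphi_{k-1}+\varphi_{k+1}=2h(\varphi_k),\qquad\varphi_{k-1}-\varphi_{k+1}=\frac{4(1-\varphi_k^2)}{4-\varphi_k^2}\ge1-\varphi_k^2.$$

Since $a_k-a_{k-1}=8\zeta$, we get for $1\le k<m$

$$r_k(\omega)\ge(a_{k-1}+a_k)\big(h(\varphi_k+\zeta)-h(\varphi_k)-\zeta\big)+4\zeta(1-\varphi_k^2).$$

On $|x|\le3/2$ we have $h'(x)=3(4+x^2)/(4-x^2)^2$. Thus $h'\ge3/4$ everywhere, and $h'\ge9/8$ for $|x|\ge3/4$.

If $|\varphi_k|\ge4/5$, the first term is at least $\zeta/4$ and the second is nonnegative. Otherwise, the first is at least $-\zeta$ and the second is at least $36\zeta/25$. At the last stage, $h(\omega_m)\ge-1$ gives $r_m(\omega)\ge-2(2+\zeta)+5$. In all cases,

$$
r_k(\omega(s))\ge\zeta/4\qquad(1\le k\le m,\ s\in\mathbb R). \tag{14}
$$

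**Step 2: comparison.** Let $j\in\{0,1\}$. Suppose that $r_k(x)<\zeta/4$ for $j<k\le m$ and that $x_j\le\omega_j(s_0)$. We claim that $x_k\le\omega_k(s_0)$ for $j\le k\le m$.

Let $X=\max_{j\le k\le m}x_k$. If $X\ge1+\zeta$ and $X$ is attained at some $k>j$, then

$$
r_k(x)\ge h(X)-X\ge2\zeta/3, \tag{15}
$$

which is excluded. Since $x_j<1+\zeta$, it follows that $X<1+\zeta$. Thus $x_k<\omega_k(s)$ for all these $k$ when $s$ is large.

If the claim fails, decrease $s$ until the first contact $x_k=\omega_k(s)$. This occurs at some $s>s_0$. We have $k\ne j$, because $\omega_j$ is strictly increasing in $s$. The neighbors of $x_k$ lie on or below the barrier, so $r_k(x)\ge r_k(\omega(s))\ge\zeta/4$. This contradiction proves the claim.

**Step 3: part (a).** If $\operatorname{Res}<\zeta/8=1/(64m)$, then (6) lets us apply Step 2 with $j=0$ and $s_0=0$. It gives $x_1\le-\frac12+\zeta\le-\frac{11}{24}$, contrary to $x_1\ge0$.

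**Step 4: part (b).** Here $r_k(x)=0$ for $2\le k\le m$.

If $x_1\ge1+\zeta$, then (15) shows that $x_2\le x_1$. Since $h(x_1)\ge x_1$, we get $r_1(x)\ge1$.

If $0\le x_1<1+\zeta$, choose $s_0$ with $\omega_1(s_0)=x_1$, so that $\varphi_1\ge-\zeta$. Step 2 with $j=1$ gives $x_2\le\omega_2(s_0)$. Using $x_0=0$, $a_0=1$ and (14),

$$r_1(x)\ge r_1(\omega(s_0))+\omega_0(s_0)\ge\frac{1-2\zeta}{2-\zeta}+\zeta\ge\frac12.$$

In both cases, (6) gives $\operatorname{Res}\ge1/4$. ∎

### Proof of Theorem 4

**Part (a).** We have $\vartheta_v>0$, $\nabla\vartheta_v(v)=v$ and $0\preceq\nabla^2\vartheta_v\preceq\frac12I$. So $\frac12\|x\|^2-\vartheta_v(x)$ is $\frac12$-strongly convex with minimizer $v$. With the convention $x_{N+1}=v$,

$$r_k=x_k-\chi(x_{k+1}-v)\nabla\vartheta_v(x_k)-\vartheta_v(x_{k-1})\nabla\chi(x_k-v)\qquad(1\le k\le N).$$

Radial monotonicity gives $\langle\nabla\chi(x_k-v),x_k-v\rangle\le0$. Therefore, whenever $\|x_{k+1}-v\|\le1/8$,

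$$\langle r_k,x_k-v\rangle\ge\tfrac12\|x_k-v\|^2,$$

and (6) yields $\|x_k-v\|\le4\operatorname{Res}$.

If $\operatorname{Res}\le1/32$, backward induction from $k=N$ gives $\|x_k-v\|\le4\operatorname{Res}\le1/8$ for all $k\ge1$. A global minimizer exists and has residual zero, so $u_k\equiv v$ is the unique KKT trajectory.

On trajectories with $\operatorname{Res}\le1/32$, the function $\chi$ equals $1$ and its derivatives vanish at each $u_k-v$. The dynamics are linear, so $H$ does not depend on the multipliers. For $d\in\ker G$ with state components $d_k^x$,

$$d^\top Hd=\sum_{k=1}^N(d_k^x)^\top\big(I-\nabla^2\vartheta_v(x_k)\big)d_k^x\ge\tfrac12\sum_{k=1}^N\|d_k^x\|^2=\tfrac14\|d\|^2.$$

**Part (b).** Up to time $k<N-M$, the terminal cost is invisible. A query at $(x,u)$ with $\|u-v\|>1/4$ receives the same answer as for the cost $\frac14(\|x\|^2+\|u\|^2)$.

Fix the random seed. Run the method on this quadratic cost until it chooses $u_k$ or would exceed its query budget. The closed balls of radius $1/4$ about the points of $\mathcal V$ are disjoint. So the queried controls, together with $u_k$ if it is chosen, meet at most $2^{n-1}$ of them.

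For every other $v$, the run on (8) is identical and ends with $\|u_k-v\|>1/4$. These $v$ make up at least half of $\mathcal V$. Averaging over the seed gives the claim, and part (a) gives the residual bound.

**Part (c).** When a cost becomes visible, query its gradient on a $1/M$-net of the ball of radius $R$. Such a net needs at most $(1+2RM)^{n_x+n_u}$ points. Choose any surrogate cost that has these gradients and satisfies Assumptions 1 and 2 with the same $\Upsilon$ and $\alpha$. One exists, since the true cost qualifies.

Run Algorithm 1 on the surrogates. By Theorem 1, its output is feasible, is bounded by $R$, and has surrogate residual at most $C/M$. On the ball of radius $R$, the true and surrogate gradients differ by at most $2\Upsilon(R)/M$. The same multipliers therefore give true residual $O(1/M)$. ∎
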